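\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}^m_k}
\newcommand{\Ys}{\mathcal{Y}^m_{k,\pm}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lat}{\mathcal{L}}

\title{\LARGE \bf The Overhead of Blind Compressed Sensing:\\ Online Schemes and Conditional Lower Bounds for Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal that is $k$-sparse in a known $d\times m$ dictionary can be recovered from $k+1$ random linear measurements, in polynomial time if $k$ is fixed. In Blind Compressed Sensing (BCS), $n$ signals share an unknown dictionary, and the guarantees of Aghagolzadeh and Radha require more than $\binom{m}{k}$ signals. We study the cost of blindness for arbitrary dictionaries and sparse codes. With unlimited computation the cost is small: an online scheme recovers every signal exactly from $(k+1)n+m(d-1)$ measurements in total, and a variant works at finite precision. In polynomial time, with $k$ and $d$ fixed and precision $m^{-C}$ for a large constant $C$, the cost is exponential in $k$ under average-case hardness assumptions. At $k+1$ measurements per signal, an overhead of $O(m^k\log m)$ is attainable, and order $m^{k-4}$ is necessary under a sparse Learning With Errors assumption. For codes with entries in $\{0,\pm1\}$ and even $k\ge4$, the optimal exponent is exactly $k/2$ at every fixed number $p<d$ of measurements per signal, under the noisy XOR assumption. The lower bounds use coherent dictionaries. They hold for every adaptive measurement design and for decoders that never estimate the dictionary.
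\end{abstract}

\section{Introduction}

In the \textit{sparse representation} problem, a signal $y=Ax\in\R^d$ combines at most $k$ of the $m$ columns, or \textit{atoms}, of a dictionary $A$. If $A$ is known, then $k+1$ random linear measurements determine $y$ with probability one, whatever $A$ and $x$ may be. The decoder tries every support, which takes polynomial time for fixed $k$.

In \textit{dictionary learning}, both factors of $Y=AX$ are unknown. The classical uniqueness theorems use $(k+1)\binom{m}{k}$ signals \cite{AEB,HS}; see also \cite{GH}. \textit{Blind Compressed Sensing} (BCS) \cite{GE} asks for $Y$ when, in addition, only $p<d$ measurements of each column are taken. Aghagolzadeh and Radha \cite{AR} gave guarantees for overcomplete dictionaries with $p=O(k)$, again with more than $\binom{m}{k}$ signals.

A dictionary has only $m(d-1)$ parameters, so one hopes that this count can be avoided. Two possible routes appear in \cite{AR}. One is to design the measurements, since the hybrid design of that paper already saves a factor $\binom{m}{k}$. The other is to aim only at the signals, since BCS does not require identifying the dictionary. Here we allow both, allow adaptive measurements as well, and ask how many extra measurements the missing dictionary costs.

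\begin{definition}[Summary of Contributions]
We first show that at most $m(d-1)$ extra measurements suffice to recover every signal exactly, with no spark, incoherence or randomness assumption on $A$ or $X$. We then turn to polynomial-time schemes with fixed $k$ and finite-precision measurements. We give schemes with overhead about $d\,m^k$ for real codes and about $d\,m^{\lceil k/2\rceil}$ for sign codes. Our main results are lower bounds, conditional on the hardness of random noisy sparse equations. The exponent $k$ is optimal up to an additive $4$ at $k+1$ measurements per signal. The exponent $k/2$ cannot be improved at any fixed number $p<d$ of measurements per signal, even when each signal is a sum of $k$ independently drawn atoms. Under these assumptions, an efficient scheme that handles all dictionaries and codes at the measurement rates of \cite{AR} needs $m^{\Omega(k)}$ signals, although $O(md)$ signals carry enough information.
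\end{definition}

\subsection{Prior Art on BCS}

Gleichman and Eldar \cite{GE} use one sampling matrix and constrain the dictionary. Silva et al.\ \cite{Silva} use several sampling matrices and a block-sparse model. The guarantees of \cite{AR} assume the spark condition and random coefficients. The number of signals they require is proportional to $\binom{m}{k}^2$ for $p>2k$ independent Gaussian measurements, and to $\binom{m}{k}$ for $p>3k+1$ hybrid measurements, some of which are shared by all signals.

Statistical analyses of non-convex estimators show that approximate learning costs about $md$ parameters \cite{Grib,Soni}. The order of our first bound is therefore expected; its content is the explicit count and the exact recovery of every signal. Efficient algorithms are known for incoherent dictionaries with random codes \cite{AGM}, also from incomplete samples \cite{NSH}. For arbitrary bounded codes and fully observed signals, \cite{BT} finds approximate representations whose sparsity grows polynomially in the inverse accuracy.

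Finding an optimal sparse factorization is NP-hard \cite{Till}. This does not constrain a decoder that only returns the signals, and it gives no bound on their number. Deriving sample lower bounds from random constraint satisfaction follows \cite{DLS}, and the exponent $k/2$ arises from XOR equations in tensor completion \cite{BM}. Daniely \cite{Dan} embeds such equations in real linear problems by polynomial interpolation, which uses far more than $k$ terms for an equation in $k$ unknowns. Our embedding uses one atom per unknown, and this is what preserves the exponent.

Several tools are borrowed. The schemes use sequential stopping \cite{MSW}, the halving method \cite{Lit}, full measurement of unexplained columns \cite{KS}, determinant doubling \cite{AK} and short-cycle arguments \cite{ADD,NV}. The lower bounds use a digit-by-digit hybrid argument, as in \cite{LWYY}, and the convolution property of discrete Gaussians \cite{MP,AGHS}.

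Section \ref{sec:problem} defines the problem, and Section \ref{sec:main} states the results. Section \ref{sec:proofs} proves the results for unlimited computation and the lower bounds. Section \ref{sec:alg} gives the efficient schemes, and Section \ref{sec:conc} concludes.

\subsection{Notation}

We write $y_j$ for column $j$ of $Y$, $\|\cdot\|$ for the Euclidean norm, and $[m]=\{1,\dots,m\}$. The set of combinations of at most $k$ columns of $A$ is $\Sigma_k(A)$. Throughout, $k<d\le m$. In asymptotic statements $k$ is fixed and $m\to\infty$. A \textit{random sensing vector} is uniform on the unit sphere.

\section{BCS Problem Definition}
\label{sec:problem}

\begin{definition}[Linear measurement]
A measurement of precision $\sigma$ specifies an index $j$ and a vector $\phi$ with $\|\phi\|\le1$. It returns a number within $\sigma$ of $\langle\phi,y_j\rangle$. Our schemes tolerate arbitrary errors of this size. Our lower bounds hold even for the dithered quantizer, which returns
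\begin{equation}
\sigma\left\lfloor \langle\phi,y_j\rangle/\sigma+U\right\rfloor
\label{eq:quant}
\end{equation}
with a fresh $U$ uniform on $[0,1]$.
\end{definition}

\begin{definition}[Sparse coding model]
Let $\Y$ be the set of matrices $Y=AX\in\R^{d\times n}$ in which the $m$ atoms have norm at most $1$, the entries of $X$ lie in $[-1,1]$, and each column of $X$ has at most $k$ non-zero entries. The two bounds only fix the scale. The subclass $\Ys$ of \textit{sign codes} has all entries of $X$ in $\{0,\pm1\}$.
\end{definition}

\begin{definition}[Scheme]
A scheme is a randomized algorithm that knows $d,m,k,n,\sigma$, chooses measurements adaptively, and returns $\hat Y$. It is \textit{online} if it returns $\hat y_j$ before measuring $y_{j+1}$. It is \textit{efficient} if its running time is polynomial in $m$, $n$ and $\log(1/\sigma)$. The degree may depend on $k$ and on any other fixed constant. It is \textit{stable} if, given $\beta\in(0,1)$, it achieves
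$$\max_j\|\hat y_j-y_j\|\le\kappa\sigma/\beta$$
with probability at least $1-\beta$, where $\kappa$ is a polynomial in $m$ and $n$ that does not depend on $\sigma$.
\end{definition}

\begin{definition}[BCS problem definition]
A scheme \textit{solves BCS on a class at rate $p$ and accuracy $\varepsilon$} if, for every $Y$ in the class, with probability at least $2/3$, it takes at most $(p+\frac12)n$ measurements and $\|\hat Y-Y\|_F\le\varepsilon\sqrt n$.
\end{definition}

\begin{remark}
A scheme that takes at most $pn+H$ measurements has \textit{overhead} $H$. It meets the budget above once $n\ge2H$, so a lower bound on $n$ is also a lower bound on the overhead. With a known dictionary, exhaustive search is efficient and stable at rate $k+1$ with no overhead, by Lemma \ref{lem:ball}.
\end{remark}

\section{Main Results}
\label{sec:main}

We begin with no limit on computation.

\begin{theorem}
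Let $\sigma=0$. There is an online scheme that, for every $Y\in\Y$, recovers $Y$ exactly with probability one from at most
$$(k+1)n+m(d-1)$$
measurements. Its sensing vectors are independent and random, and only their number is chosen adaptively.
\label{thm:exact}
\end{theorem}

No bound of this form has overhead below $m(d-k-1)$. Indeed, for $n=m$ the class contains a neighborhood of zero in $\R^{d\times m}$, so $md$ measurements are needed.

\begin{theorem}
Let $0<\sigma\le1/2$. There is a stable online scheme for $\Y$ that takes at most $(k+1)n+md\log_m(3k/\sigma)$ measurements.
\label{thm:stable}
\end{theorem}

\subsection{BCS in polynomial time}

\begin{theorem}
Fix $k$ and $\alpha>0$, and let $0<\sigma\le1/2$. There are efficient stable online schemes that take at most
\begin{enumerate}
\item[(i)] $(k+1)n+dk\binom{m}{k}\log_2(k/\sigma)$ measurements on $\Y$;
\item[(ii)] $n+O(d\,m^{\lceil k/2\rceil+\alpha})$ measurements on $\Ys$.
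\end{enumerate}
\label{thm:eff}
\end{theorem}

The lower bounds rest on the following problem.

\begin{definition}[Noisy sparse equations]
Take an arity $B$, a prime $q$ and a distribution $\chi$ on $\Z$. Draw secret tables $s_1,\dots,s_B\colon[N]\to\Z_q$ uniformly. A \textit{planted} sample is a triple $(u,x,b)$, where $u\in[N]^B$ and $x\in[q-1]^B$ are uniform and
$$b=\sum_{i=1}^Bx_is_i(u_i)+e \bmod q,\qquad e\sim\chi.$$
In a \textit{null} sample, $b$ is uniform and independent of $(u,x)$. We say that $M$ samples are \textit{pseudorandom} if, for every polynomial size bound and all large $N$, no circuit of that size distinguishes $M$ planted samples from $M$ null samples with advantage $1/2$.
\end{definition}

The usual formulation uses random $B$-subsets of $BN$ unknowns. It reduces to this one by keeping the constant fraction of samples that have one unknown in each table.

\begin{assumption}[Noisy XOR]
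Let $q=2$ and let $\chi$ be Bernoulli$(\eta)$. For all constants $B\ge4$, $\gamma>0$ and $\eta\in(0,1/2)$, $N^{B/2-\gamma}$ samples are pseudorandom. The \textup{low-noise form} asserts that, for all such $B$ and $\gamma$, this holds with $\eta=N^{-\delta}$ for some $\delta>0$.
\label{as:xor}
\end{assumption}

\begin{assumption}[Sparse Learning With Errors]
Let $q$ be the least prime that is at least $N$, and let $\chi(e)\propto\exp(-\pi e^2/N^{2\delta})$. For all constants $B\ge3$ and $\gamma,\delta>0$, $N^{B-1-\gamma}$ samples are pseudorandom.
\label{as:lwe}
\end{assumption}

Assumption \ref{as:xor} is a standard conjecture \cite{Ale,ABW}, supported by statistical query and low-degree lower bounds \cite{FPV,Mao}. The problem in Assumption \ref{as:lwe} was introduced in \cite{JLS} and is much less studied; see \cite{ABK} for recent attacks. The exponent $B-1$ is where constant-size subsystems with more equations than unknowns begin to appear.

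\begin{theorem}
Suppose Assumption \ref{as:xor} holds. Fix integers $k\ge4$, $p\ge1$, $C\ge1$ and a real $\alpha>0$. Let $d>p$, $\sigma=m^{-C}$ and
$$n\le m^{k/2-\alpha}.$$
Then every efficient scheme fails, for all large $m$, to solve BCS on $\Ys$ at rate $p$ and accuracy $(\ln m)^{-2}$.

Under the low-noise form, the same holds for $p=o(\log m/\log\log m)$ and $\sigma=2^{-\lceil m^c\rceil}$, where $c>0$ depends on $k$ and $\alpha$.
\label{thm:xor}
\end{theorem}

This covers the rates $2k+1$ and $3k+2$ of \cite{AR}. Near the known-dictionary rate, real coefficients force a larger exponent.

\begin{theorem}
Suppose Assumption \ref{as:lwe} holds. Fix integers $k\ge4$, $p\ge k+1$, $C>5k$ and a real $\alpha>0$. Let $d>p$, $\sigma=m^{-C}$ and
$$n\le m^{(k-1)(k-2)/p-\alpha}.$$
Then every efficient scheme fails, for all large $m$, to solve BCS on $\Y$ at rate $p$ and accuracy $\sigma^{2/3}$.
\label{thm:lwe}
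\end{theorem}

For polynomial $n$, a stable scheme reaches accuracy $\sigma^{2/3}$ once $C$ is large. Also, $(k-1)(k-2)/(k+1)>k-4$. The theorems therefore combine as follows.

\begin{corollary}
Fix $k\ge4$, $d\ge k+2$ and $\alpha>0$. Let $\sigma=m^{-C}$ for a large enough integer constant $C$, and ask for accuracy $\sigma^{2/3}$.
\begin{enumerate}
\item[(i)] On $\Y$ at rate $k+1$, BCS is solvable with $O(m)$ signals, and efficiently with $O(m^k\log m)$ signals. Under Assumption \ref{as:lwe}, it is not efficiently solvable with $m^{k-4}$ signals or fewer.
\item[(ii)] Let $k$ be even. On $\Ys$ at any integer rate $1\le p<d$, BCS is efficiently solvable with $\lceil m^{k/2+\alpha}\rceil$ signals. Under Assumption \ref{as:xor}, it is not efficiently solvable with $m^{k/2-\alpha}$ signals or fewer.
\end{enumerate}
\end{corollary}

\begin{remark}
Given the dictionary, the hard signals are independent and identically distributed, and each uses one independent atom from each of $k$ groups. If $d\ge2k$, the lower bounds persist under the spark condition, because the proofs tolerate a perturbation of size $\sigma m^{-k}$ of every atom. They do not cover incoherent dictionaries, unlimited precision, or the particular uniform coefficient law of \cite{AR}.
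\end{remark}

\section{Proofs}
\label{sec:proofs}

All lemmas of this section are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We use standard facts on the dimension of semialgebraic sets and their fibers \cite{BPR}. First let $y$ be fixed and let $E\subseteq\R^d$ be semialgebraic with $\dim E<r$. The pairs $(y',\Phi)$ with $y'\in E\setminus\{y\}$, $\Phi\in\R^{r\times d}$ and $\Phi y'=\Phi y$ form a set of dimension at most $\dim E+r(d-1)<rd$. Hence, almost surely, no point of $E\setminus\{y\}$ matches $r$ random measurements of $y$.

The scheme maintains the set $V$ of dictionaries $A'$ with unit columns for which all earlier signals lie in $\Sigma_k(A')$. This set is semialgebraic and non-empty, and initially has dimension $m(d-1)$. Define
$$V_y=\{A'\in V: y\in\Sigma_k(A')\},\qquad E_t=\{y: V_y\ne\emptyset,\ \dim V_y\ge\dim V-t\}.$$
These sets can be computed by quantifier elimination. The pairs $(A',y)$ with $A'\in V_y$ form a set of dimension at most $\dim V+k$. Its fibers over $E_t$ have dimension at least $\dim V-t$, so $\dim E_t\le k+t$.

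For $t=0,1,\dots$, the scheme extends its measurements of $y_j$ to a total of $k+t+1$. If some point of $E_t$ matches them, it returns that point. By the first paragraph, it almost surely returns $y_j$, and does so at $t_j=\dim V-\dim V_{y_j}$. It then replaces $V$ by $V_{y_j}$. The sum of the $t_j$ telescopes and is at most $m(d-1)$.
\end{proof}

\begin{lemma}
Let $W\subseteq\R^d$ be a subspace of dimension at most $k$, let $y\in\R^d$ and let $0<\zeta\le1$. Let the rows of $\Phi$ be $k+t$ independent random sensing vectors. The probability that some $y'\in W\setminus\{y\}$ satisfies $\|\Phi(y'-y)\|_\infty\le\zeta\|y'-y\|$ is at most $K(2\sqrt d\,\zeta)^t$, where $K=2(k+1)(6\sqrt d)^k$. This includes the case $k=0$.
\label{lem:ball}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Initially let $V$ contain all dictionaries with atoms in a $(\sigma/k)$-net of the unit ball, so that $|V|\le(3k/\sigma)^{md}$. One member $A^*$ satisfies $\|A^*x_j-y_j\|\le\sigma$ for all $j$.

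Say that a vector \textit{fits} if it predicts every measurement of the current signal to within $2\sigma$. After $k+t$ random measurements, let $V_t$ contain those $A'\in V$ for which some vector of $\Sigma_k(A')$ fits. Stop at the first $t\ge1$ with $|V_t|\ge m^{-t}|V|$, and use $V_t$ as the set $V$ for the next signal. The dictionary $A^*$ is never removed, so the scheme stops. Stopping at $t_j$ shrinks $V$ by a factor of at least $m^{t_j-1}$. Therefore $\sum_j(t_j-1)\le md\log_m(3k/\sigma)$.

Set $\zeta=\beta/(8\sqrt d\,Knm^{k+1})$ and $r=3\sigma/\zeta$. At the stopping time, each member of $V_t$ nominates one of its fitting vectors. The scheme returns a nominee that is within $2r$ of more than half of the nominees, or zero if there is none.

Call $A'\in V$ \textit{misleading} at time $t$ if some $y'\in\Sigma_k(A')$ has $\|y'-y_j\|>r$ and $\|\Phi(y'-y_j)\|_\infty\le3\sigma$. By Lemma \ref{lem:ball}, this has probability at most $m^kK(2\sqrt d\,\zeta)^t$. By Markov's inequality, the probability that at least $\frac12m^{-t}|V|$ members are misleading, for some $j$ and $t$, is at most
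$$n\sum_{t\ge1}2m^kK(2m\sqrt d\,\zeta)^t\le\beta.$$
Outside this event, more than half of the nominees are within $r$ of $y_j$. The required nominee then exists and is within $3r$ of $y_j$.
\end{proof}

For the lower bounds, we construct sparse signals in $\R^{p+1}$ that an efficient scheme cannot tell from Gaussian vectors. A noisy sum of secret table entries modulo $1$ is pseudorandom. It is not a sparse signal, because of the noise and the reduction modulo $1$. We absorb both into the dictionary, by including many integer translates and noisy versions of the table entries.

The first step produces many pseudorandom digits. Let $Q=q^L$, and draw uniform tables $T_1,\dots,T_B\colon[N]\to\Z_Q^D$. A planted \textit{lifted sample} is $(u,x,\theta)$, with $u$ and $x$ as before and
\begin{equation}
\theta=\sum_{i=1}^Bx_iT_i(u_i)+f \bmod Q,\qquad f=\sum_{l=0}^{L-1}q^le_l .
\label{eq:lift}
\end{equation}
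Here the $DL$ entries of $e_0,\dots,e_{L-1}\in\Z^D$ are fresh independent draws from $\chi$. In a null lifted sample, $\theta$ is independent and uniform on $\Z_Q^D$.

\begin{lemma}
Suppose a circuit of size $S$ distinguishes $M$ planted from $M$ null lifted samples with advantage $1/4$. Then a circuit of size polynomial in $S,M,N,D,L$ distinguishes $O((DL)^2M)$ ordinary samples with advantage $1/2$.
\label{lem:lift}
\end{lemma}

The second step removes the modulus. Let $\G_{c,w}$ be the distribution on $c+\Z$ with mass proportional to $\exp(-\pi z^2/w^2)$. For a vector $c$, the coordinates are drawn independently. For $x\in\Z^k$, let $\Lat_x=\{v\in\Z^k:\langle x,v\rangle=0\}$.

\begin{lemma}
Let $x\in\Z^k$ with $x_k=1$. Suppose $\Lat_x$ contains $k-1$ linearly independent vectors of length at most $\lambda$, and let $w\ge\lambda\ln N$. Let $z_i\sim\G_{c_i,w}$ be independent, with arbitrary $c_1,\dots,c_k\in\R$. The following bounds are uniform in $x$, $w$ and the $c_i$.
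\begin{enumerate}
\item[(a)] The law of $\sum_ix_iz_i$ is within total variation distance $N^{-\omega(1)}$ of $\G_{\sum_ix_ic_i,\,w\|x\|}$.
\item[(b)] $|z_i|\le w\ln N$, except with probability $N^{-\omega(1)}$.
\item[(c)] If $\theta$ is uniform on $\Z_Q$, a draw from $\G_{\theta/Q,\,w\|x\|}$ can be coupled to within $1/Q$ of a centered normal variable of variance $w^2\|x\|^2/2\pi$, except with probability $O(1/Q)+N^{-\omega(1)}$.
\end{enumerate}
\label{lem:gauss}
\end{lemma}

By part (a), the real sum can be sampled from its value modulo $1$, without knowing the summands. The next lemma bounds the width that this requires.

\begin{lemma}
Fix $k\ge3$. Let $x_1,\dots,x_{k-1}$ be independent and uniform on $[q-1]$, and let $x_k=1$. There is a constant $C_k$ such that, with probability at least $1/2$, $\Lat_x$ contains $k-1$ linearly independent vectors of length at most $C_kq^{1/(k-1)}$.
\label{lem:good}
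\end{lemma}

The last step turns a scheme into a test. Call two random $d\times n$ matrices \textit{close} if they can be coupled so that, with probability $1-o(1)$, all corresponding columns differ by $o(\sigma/(pn))$.

\begin{lemma}
Let $p<d$ and $\sigma\le\varepsilon\le\rho/50$. Suppose an efficient scheme solves BCS on a class at rate $p$ and accuracy $\varepsilon$. Then there is a polynomial-time test on matrices $\tilde Y$ with these properties.
\begin{enumerate}
\item[(a)] If $\tilde Y$ is close to a random member of the class, it accepts with probability at least $2/3-o(1)$.
\item[(b)] Let $G$ have independent standard normal entries in its first $p+1$ rows and zeros elsewhere, and let $G_0$ be independent of $G$. If $\tilde Y$ is close to $G_0+\rho G$, it accepts with probability at most $1/6+o(1)$.
\end{enumerate}
\label{lem:test}
\end{lemma}

Below, vectors in $\R^{p+1}$ are padded with zeros to dimension $d$, and dictionaries are padded with unused atoms to size $m$. All Gaussian distributions used have polynomial width, so circuits can sample them with negligible error.

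\begin{proof}[Proof of Theorem \ref{thm:xor}]
Suppose an efficient scheme succeeds for infinitely many $m$. Choose $\gamma\in(0,1/10)$ so small that $N=\lfloor m^{1-3\gamma}\rfloor$ satisfies $n\le N^{k/2-3\gamma}$ for large $m$. Set
$$B=k,\quad D=p+1,\quad L=\lceil\log_2(m^k/\sigma)\rceil,\quad w=2\ln N,\quad Z=\sqrt D\,w\ln N.$$
Since $q=2$, we have $x=(1,\dots,1)$, and Lemma \ref{lem:gauss} applies with $\lambda=\sqrt2$. From each of $n$ lifted samples, form one column
$$\tilde y=g/Z,\qquad g\sim\G_{\theta/Q,\,w\sqrt k}.$$

\textit{The noise takes few values.} We choose the noise rate so that $f$ lies in a fixed set $\mathcal F$ of size at most $N^\gamma$, except with probability $N^{-k}$.

In the first part of the theorem, $\log_2N\le DL=O(\log N)$. For a small constant $\mu>0$, at most $N^\gamma$ binary strings of length $DL$ have weight at most $\mu DL$. A larger weight has probability at most $2^{DL}\eta^{\mu DL}$. This is at most $N^{-k}$ for a small enough constant $\eta$.

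In the second part, take $\delta$ from the low-noise assumption and put $h=\lceil2k/\delta\rceil$. Choose $c\le\min\{\delta/4,\gamma/(4h)\}$. Then $DL\le N^{2c}$ for large $m$. At most $(DL+1)^h\le N^\gamma$ strings have weight at most $h$. A larger weight has probability at most $(DL\eta)^h\le N^{-k}$.

\textit{Planted samples.} Let $c_i=T_i(u_i)/Q$ for $i<k$, and $c_k=(T_k(u_k)+f)/Q$. By \eqref{eq:lift}, $\sum_ic_i=\theta/Q$ modulo $\Z^D$. Draw independent $z_i\sim\G_{c_i,w}$. By Lemma \ref{lem:gauss}(a,b), there is a coupling under which, with probability $1-o(1)$, every column satisfies
$$\tilde y=\sum_{i=1}^kz_i/Z,\qquad \|z_i\|_\infty\le w\ln N,\qquad f\in\mathcal F.$$
Let the dictionary list, separately for each $i$, all vectors $z_i/Z$ that can occur under these restrictions, over all $u_i\in[N]$. It depends only on the tables. Its atoms have norm at most $1$, and their number is at most
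$$kN|\mathcal F|(3w\ln N)^D\le N^{1+\gamma+o(1)}\le m,$$
since $D=o(\log m/\log\log m)$. Thus $\tilde Y\in\Ys$ with probability $1-o(1)$.

\textit{Null samples.} Since $Q\ge m^k/\sigma$, Lemma \ref{lem:gauss}(c) shows that $\tilde Y$ is close to $\rho G$, where
$$\rho=\frac{\sqrt{k/(2\pi D)}}{\ln N}\ge50(\ln m)^{-2}$$
for large $m$.

By Lemma \ref{lem:test}, $n$ lifted samples can be distinguished with advantage $1/2-o(1)$. By Lemma \ref{lem:lift}, $O((DL)^2n)\le N^{k/2-\gamma}$ ordinary samples are not pseudorandom. This contradicts the assumption.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lwe}]
Suppose an efficient scheme succeeds for infinitely many $m$. Set $B=k-1$ and $D=p+1-k$. Let $N$ be the largest integer with $N^{p/(k-1)+2\gamma}\le m$, where $\gamma>0$ is so small that $n\le N^{k-2-2\gamma}$ for large $m$. Choose a constant $L$ with $Q=q^L\ge m^k/\sigma$. Set
$$w=C_kq^{1/(k-1)}\ln N,\qquad \Lambda=\lceil\sigma^{-3/5}\rceil,\qquad Z=4\Lambda q.$$
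Take the noise exponent $\delta=\gamma/(2DL)$. Except with probability $N^{-\omega(1)}$, every noise entry is at most $N^\delta\ln N$ in absolute value. Hence $f$ lies in a fixed set $\mathcal F$ of size at most $N^\gamma$.

Take $n\lceil\ln N\rceil$ lifted samples and append $x_k=1$ to each coefficient vector. Keep the first $n$ samples that satisfy the conclusion of Lemma \ref{lem:good}. This condition depends only on $x$ and can be checked by enumeration. With probability $1-o(1)$ there are enough such samples. From each, form one column
$$\tilde y=\frac1Z\begin{pmatrix}\Lambda x+\xi\\ g\end{pmatrix}\in\R^{k+D},\qquad g\sim\G_{\theta/Q,\,w\|x\|},$$
where $\xi\in\R^k$ is a fresh standard normal vector.

\textit{Planted samples.} Let $c_i=T_i(u_i)/Q$ for $i<k$, and $c_k=f/Q$. Then $\sum_ix_ic_i=\theta/Q$ modulo $\Z^D$. Draw independent $z_i\sim\G_{c_i,w}$. By Lemma \ref{lem:gauss}(a,b), there is a coupling under which, with probability $1-o(1)$, every column satisfies
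$$g=\sum_ix_iz_i,\qquad\|z_i\|_\infty\le w\ln N,\qquad f\in\mathcal F,\qquad\|\xi\|_\infty\le\ln N.$$
Let $\mathbf e_i$ be the coordinate vectors of $\R^k$, and define
$$y=\sum_{i=1}^k\frac{x_i+\xi_i/\Lambda}{2q}\cdot\frac1{2\Lambda}\begin{pmatrix}\Lambda\mathbf e_i\\ z_i\end{pmatrix}.$$
For large $m$, the $k$ coefficients lie in $(0,1]$. Also $\|z_i\|\le N\le\Lambda$, so the $k$ atoms have norm at most $1$. For fixed tables, the number of atoms that can occur is at most
$$kN|\mathcal F|(3w\ln N)^D\le N^{1+D/(k-1)+\gamma+o(1)}=N^{p/(k-1)+\gamma+o(1)}\le m.$$
The columns $y$ therefore form a matrix in $\Y$. The vectors $y$ and $\tilde y$ agree in their first $k$ coordinates, and
$$\|y-\tilde y\|=\frac{\|\sum_i\xi_iz_i\|}{\Lambda Z}\le m^2\sigma^{6/5}.$$
This is $o(\sigma/(pn))$, because $n\le m^{k-2}$ and $C>5k$. So $\tilde Y$ is close to a random member of $\Y$.

\textit{Null samples.} Condition on the vectors $x$. By Lemma \ref{lem:gauss}(c), $\tilde Y$ is close to a matrix whose first $p+1$ rows have independent normal entries of variance at least $Z^{-2}$. Such a matrix has the form $G_0+\rho G$ with $\rho=1/Z$. Since $q\le2m$ and $C>20$,
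$$\rho\ge\frac{\sigma^{3/5}}{16m}\ge50\,\sigma^{2/3}$$
for large $m$.

By Lemmas \ref{lem:test} and \ref{lem:lift}, $O(n\log N)\le N^{B-1-\gamma}$ ordinary samples are not pseudorandom. This contradicts the assumption.
\end{proof}

\begin{remark}
If Assumption \ref{as:lwe} holds at arity $k-1$ only up to $N^{\nu}$ samples, with $\nu<k-2$, the same proof gives the exponent $\nu(k-1)/p$.
\end{remark}

\section{Algorithmic Performance of BCS}
\label{sec:alg}

We now prove Theorem \ref{thm:eff}. Both schemes keep a list of stored signals and build candidates from it. They take a few random measurements of the current signal. If a candidate predicts these to within a tolerance $\tau$, they return it. Otherwise they measure all $d$ coordinates, return the result and store it. A stored signal has error at most $\sqrt d\,\sigma$, and the overhead is $d$ times the final length of the list.

Rounding the sensing vectors to within $\zeta$ changes only the constants in Lemma \ref{lem:ball}, so both schemes can use rational arithmetic.

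\subsection{Real codes}

\begin{proof}[Proof of Theorem \ref{thm:eff}(i)]
Take $k+1$ measurements and set $\tau=(2k\sqrt d+1)\sigma$. The candidates are the combinations of at most $k$ stored signals with coefficients in $[-2,2]$. Finding one takes at most $(n+1)^k$ linear programs in $k$ variables.

The candidates lie in at most $(n+1)^k$ subspaces, which are fixed before the current measurements are drawn. Apply Lemma \ref{lem:ball} with $t=1$ and $\zeta=\beta/(2\sqrt d\,K(n+1)^{k+1})$. With probability at least $1-\beta$, every returned candidate has error at most $(\tau+\sigma)/\zeta$. Hence the scheme is stable.

Assign each signal to a set of $k$ atoms that contains its support. Fix one such set, and let $v_1,\dots,v_r$ be an orthonormal basis of its span. Consider $\sigma v_1,\dots,\sigma v_r$ together with the true values of the stored signals assigned to this set. Among these vectors, choose a basis of maximum volume.

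Suppose a new signal assigned to this set has all coordinates in that basis at most $2$ in absolute value. Drop the terms in $\sigma v_i$, and replace the true signals by their stored versions. This gives a candidate within $2k\sqrt d\,\sigma$ of the new signal, so the signal is not stored.

By Cramer's rule, each stored signal therefore at least doubles the maximum volume. The volume starts at $\sigma^r$ and never exceeds $k^r$. Thus at most $k\log_2(k/\sigma)$ signals are stored for each of the $\binom{m}{k}$ sets.
\end{proof}

\begin{remark}
For $\sigma=0$, the non-adaptive hybrid design of \cite{AR} gives a similar bound with $p=k+2$. With probability one, $k+1$ shared random measurements reveal all linear relations among at most $k+1$ columns of $Y$. The matrices that satisfy these relations form a space of dimension at most $dk\binom{m}{k}$. Now impose one independent random measurement on each column in turn. Either that column is already determined, or the dimension of the solution space almost surely drops. Linear algebra therefore recovers all but $dk\binom{m}{k}$ columns of any $Y\in\Y$.
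\end{remark}

\subsection{Sign codes}

\begin{proof}[Proof of Theorem \ref{thm:eff}(ii)]
Fix an integer $\ell\ge k/\alpha$. Take one measurement and set $\tau=2\ell\sqrt d\,\sigma$. The candidates are the signed sums of at most $2\ell-1$ stored signals. There are at most $(2n+1)^{2\ell-1}$ of them, so the scheme is efficient. Apply the case $k=0$ of Lemma \ref{lem:ball} to the difference between each candidate and the signal. A union bound gives stability.

Split each sparse code into two parts with at most $\lceil k/2\rceil$ non-zero entries each. View the code as an edge joining its parts in a bipartite graph with $M\le2(2m+1)^{\lceil k/2\rceil}$ vertices. Suppose the ends of a new edge are joined by a path of at most $2\ell-1$ stored edges. The alternating sum of the codes on this path equals the new code. The corresponding candidate passes the test, and the signal is not stored.

The stored edges therefore form a simple graph with no cycle of length at most $2\ell$. Such a graph has $O(M^{1+1/\ell})$ edges \cite{ADD}, which is $O(m^{\lceil k/2\rceil+\alpha})$.
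\end{proof}

\section{Conclusion}
\label{sec:conc}

Not knowing the dictionary costs at most $m(d-1)$ extra exact measurements, for any dictionary and any sparse codes. At finite precision and fixed sparsity, polynomial-time schemes pay $m^{\Theta(k)}$ if noisy sparse equations are hard. Under the stated assumptions, the exponent is $k/2$ for sign codes with even $k$, and lies between $k-4$ and $k$ for real codes at rate $k+1$.

Two questions are left open here. For real codes at a constant rate $p\ge2k$, our bounds only place the exponent between $k/2$ and $k$. Our lower bounds also stop short of $p=k\log m$, and we do not determine the overhead beyond that rate.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:ball}}

The unit sphere of $W+\R y$ has a $\zeta$-net of size at most $2(k+1)(3/\zeta)^k$ \cite[Proposition 2.1]{RV}. If the event occurs, some net point $v$ has $\|\Phi v\|_\infty\le2\zeta$. For a fixed unit vector $v$ and a random sensing vector $\phi$, we have $\Pr(|\langle\phi,v\rangle|\le s)\le\sqrt d\,s$. The union bound gives
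$$2(k+1)(3/\zeta)^k(2\sqrt d\,\zeta)^{k+t}=K(2\sqrt d\,\zeta)^t.$$

\subsection{Proof of Lemma \ref{lem:lift}}

Consider one coordinate of $\theta$. In the hybrid distribution $H_l$, its residue modulo $q^l$ is planted and its higher base-$q$ digits are fresh and uniform. Thus $H_L$ is planted and $H_0$ is null.

Given ordinary samples, draw uniform tables $T'_i\colon[N]\to\{0,\dots,q^l-1\}$. For each sample $(u,x,b)$, draw fresh scalar noise terms $e_0,\dots,e_{l-1}$ and compute
$$\sum_ix_iT'_i(u_i)+\sum_{h<l}q^he_h+q^lb \bmod q^{l+1}.$$
Then append uniform higher digits. If $b$ is planted, the result is $H_{l+1}$ with tables $T'_i+q^ls_i$. If $b$ is null, digit $l$ is fresh and uniform, and the result is $H_l$.

The coordinates of $\theta$ are independent given all pairs $(u,x)$, so the other coordinates can be simulated. Changing one digit at a time takes $DL$ steps. One of them yields a circuit with advantage at least $1/(4DL)$ on $M$ ordinary samples.

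To amplify, take $O((DL)^2)$ batches of $M$ samples. For each batch, draw fresh uniform tables $s'_i$ and add $\sum_ix_is'_i(u_i)$ to every $b$. Planted batches become independent planted instances, and null batches stay null. By Chebyshev's inequality, comparing the acceptance frequency with a suitable threshold gives advantage at least $1/2$.

\subsection{Proof of Lemma \ref{lem:gauss}}

We use the smoothing bound of \cite[Lemma 3.3]{MR} together with Poisson summation. It states the following. If a lattice $\Lat$ of rank $r$ has $r$ linearly independent vectors of length at most $\lambda$, and $w\ge\lambda\sqrt{\ln(2r(1+1/\epsilon))/\pi}$, then for every $c$ in the span of $\Lat$,
\begin{equation}
\sum_{z\in c+\Lat}e^{-\pi\|z\|^2/w^2}=(1\pm\epsilon)\frac{w^r}{\det\Lat}.
\label{eq:smooth}
\end{equation}
Here it applies to both $\Lat_x$ and $\Z$, with $\epsilon=N^{-\omega(1)}$.

(a) Since $x_k=1$, the sum takes every value $y\in\sum_ix_ic_i+\Z$. The vectors $z$ that give the value $y$ form a set $yx/\|x\|^2+c_y+\Lat_x$, with $c_y$ orthogonal to $x$. Their total weight is
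$$e^{-\pi y^2/(w\|x\|)^2}\sum_{z\in c_y+\Lat_x}e^{-\pi\|z\|^2/w^2}.$$
By \eqref{eq:smooth}, the second factor is independent of $y$ up to a factor $1\pm\epsilon$.

(b) The total weight of $c_i+\Z$ is at least $(1-\epsilon)w$. By comparison with an integral, the points beyond $w\ln N$ have weight at most $2(1+w)e^{-\pi\ln^2N}$.

(c) Let $\varphi$ be the normal density in the statement. By \eqref{eq:smooth}, each $z\in Q^{-1}\Z$ has probability $(1\pm2\epsilon)\varphi(z)/Q$. Moreover,
$$\sum_{z\in Q^{-1}\Z}\left|\frac{\varphi(z)}Q-\int_z^{z+1/Q}\varphi\right|\le\frac1Q\int|\varphi'|=\frac{2\varphi(0)}Q\le\frac2Q.$$
So the draw is within total variation distance $O(\epsilon+1/Q)$ of the normal variable rounded down to $Q^{-1}\Z$.

\subsection{Proof of Lemma \ref{lem:good}}

Put $B=k-1$. A non-zero vector of $\Lat_x$ of length at most $R$ gives a non-zero $v\in\Z^B$ with $h=\|v\|_\infty\le R$ and $|\sum_{i\le B}x_iv_i|\le R$. Fix $v$, and condition on all coordinates of $x$ except one where $|v_i|=h$. At most $2R/h+1\le3R/h$ values of that coordinate satisfy the inequality. There are at most $2B(3h)^{B-1}$ vectors with $\|v\|_\infty=h$. The probability that a short vector exists is therefore at most
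$$\sum_{1\le h\le R}2B(3h)^{B-1}\frac{3R}{h(q-1)}\le\frac{2B3^BR^B}{q-1}.$$
This is at most $1/2$ when $R$ is a small constant multiple of $q^{1/B}$.

Outside this event, all successive minima of $\Lat_x$ exceed $R$. By Minkowski's second theorem, their product is at most $B^{B/2}\det\Lat_x$, and $\det\Lat_x=\|x\|\le\sqrt k\,q$. The largest minimum is thus $O(q/R^{B-1})=O(q^{1/B})$.

\subsection{Proof of Lemma \ref{lem:test}}

The test runs the scheme on $\tilde Y$ with the quantizer \eqref{eq:quant}. It rejects as soon as the scheme exceeds its time bound or $(p+\frac12)n$ measurements. Otherwise it accepts if $\|\hat Y-\tilde Y\|_F\le2\varepsilon\sqrt n$.

Moving a column by $\Delta$ changes the law of one answer by at most $\Delta/\sigma$ in total variation. The runs of the scheme on two close matrices can therefore be coupled to agree with probability $1-o(1)$. Since $\sigma\le\varepsilon$, part (a) follows from the triangle inequality.

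For (b), it suffices to bound the probability that the scheme, run on $G_0+\rho G$ within its budget, has error at most $3\varepsilon\sqrt n$. Reveal $G_0$, all internal randomness and the exact value of each measurement. Each sensing vector is a function of what was revealed before it. By induction, the conditional law of $G$ is an isotropic unit Gaussian on an affine subspace of dimension
$$r\ge(p+1)n-\left(p+\tfrac12\right)n=n/2.$$
A ball of given radius has the largest Gaussian mass when centered at the mean. Also $(3\varepsilon/\rho)^2n\le r/100$. The probability in question is therefore at most
$$\Pr\left(\chi^2_r\le r/100\right)\le(e/100)^{r/2}<1/6,$$
where $\chi^2_r$ is a chi-squared variable with $r\ge1$ degrees of freedom.

\end{document}
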